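\documentclass{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Prop}[Theo]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Theo]{Definition}
\newtheorem{rem}[Theo]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Monotone schemes for an HJB equation with singularity]{Monotone schemes for a Hamilton-Jacobi-Bellman equation with singularity: a short convergence proof under initial and growth conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the convergence theorem of Lazgham (2016) for $\delta$-monotone, consistent and locally stable schemes for a Hamilton-Jacobi-Bellman (HJB) equation from optimal liquidation. With their usual meaning, these three hypotheses are not sufficient: we construct an explicit scheme that satisfies them and does not converge. We prove convergence when, in addition, the half-relaxed limits take the initial value locally uniformly and obey the growth bounds of the uniqueness class. These conditions are also necessary for convergence to a solution in that class. The proof includes the required comparison principle, and its only external ingredient is the theorem on sums.
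\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the numerical approximation of a degenerate parabolic HJB equation that arises when an investor maximizes expected utility and must close a position by a fixed date. The constraint makes the initial condition singular. \citet{L16} removes the singularity by a change of unknown. His main result, Theorem 4.4 of that paper, asserts that every $\delta$-monotone, consistent and locally stable scheme for the transformed equation converges locally uniformly to its unique continuous viscosity solution. We know of no proof other than the original one, which combines the method of \citet{BS91} with a comparison theorem transferred from \citet{L15}.

Three issues arise in that argument. First, the comparison theorem is stated for continuous functions, whereas half-relaxed limits are only semicontinuous. Second, it requires global growth bounds, which are not checked. Third, the initial condition for the limits is inferred from the discrete initial condition. This last step cannot be repaired: Proposition \ref{counter} gives a monotone, consistent and stable scheme whose solutions converge nowhere. \emph{We therefore do not prove the theorem in its original wording.} It is false when its hypotheses have their usual meaning, and vacuous when the printed definitions are taken to the letter (Remark \ref{literal}). The need for separate control of boundary data is known in other settings; see the example of \citet{PRR17} and the hypotheses of \citet[Corollary 2.11]{BC26}.

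What we prove, in Theorem \ref{main}, is the full original conclusion for all such schemes whose half-relaxed limits take the initial value locally uniformly and satisfy the growth bounds just mentioned. Every scheme that converges to a solution with these two properties meets this requirement. We place no new restriction on the dimension, the drift, the cost function or the utility function.

The work lies in the comparison principle. The natural upper and lower bounds grow at different exponential rates, and \citet[Remark 2.17]{L15} explains why a penalty function is hard to find. We use the supersolution itself as the main penalty. To make this possible, we compare the subsolution with a convex combination of the supersolution and the upper growth bound. When the supersolution has weight $0$, this comparison is the growth hypothesis. An elementary inequality allows us to raise the weight step by step towards $1$, which gives the result. The argument needs no stochastic calculus, no dynamic programming and no regularity of the value function, and it uses no result of \citet{L15,L16}.

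Several ingredients are borrowed. Maximum principles for convex combinations go back to \citet{K83} and, for viscosity solutions, to \citet{GGIS91}. Exploiting convexity through a parameter that tends to $1$ is a standard device for unbounded solutions; see \citet{DL06} and \citet{KL11}. We are not aware of an earlier use of the induction on the weight. The local second-order computation relies on the theorem on sums of \citet{CIL92}, and the passage to the limit in the scheme is that of \citet{BS91}.

\section{Modeling framework}

Fix $T>0$, a matrix $\sigma\in\R^{d\times m}$, and a vector $b\in\R^d$ orthogonal to the kernel of $\Sigma=\sigma\sigma^\top$. Let $f:\R^d\to[0,\infty[$ be convex and of class $\C^1$, with $f(0)=0$ and $f(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$. Let $u\in\C^2(\R)$ be concave with $u'>0$, let $B$ be a constant with $B-u>0$, and fix $0<A_1\le A_2$. We write
\[
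Q:=\;]0,T]\times\R^d\times\R,\qquad y=(x,r),\qquad a(x):=\tfrac12x^\top\Sigma x,
\]
and, following \citet{L16},
\[
\tilde u(t,x,r):=\log\big(B-u(r-tf(-x/t))\big).
\]
Note that $e^{\tilde u}$ is convex in $y$. The differentiability of $f$ is implicit in \citet{L16}, whose equation involves $\nabla_x\tilde u$. That paper also assumes that $f$ is strictly convex with polynomial growth and that $A_1\le-u''/u'\le A_2$. We will not need these assumptions.

For $A>0$, set $L_A(x,\xi):=f(-\xi)+Aa(x)-b\cdot x$ and
\[
c_A(t,x):=\inf_X\int_0^tL_A(X_s,\dot X_s)\,ds,\qquad E_A(t,x,r):=e^{A(c_A(t,x)-r)},
\]
where $X$ ranges over the absolutely continuous paths with $X_0=0$ and $X_t=x$. Since $b\perp\ker\Sigma$, the function $Aa(x)-b\cdot x$ is bounded below. Jensen's inequality and $f(0)=0$ then give a constant $K_A$ with
\begin{equation}\label{clow}
c_A(t,x)\ge tf(-x/t)-K_A\ge Tf(-x/T)-K_A.
\end{equation}
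Moreover, $E_A^2\le E_{2A}$, because $c_A$ is nondecreasing in $A$.

In the liquidation model, $t$ is the remaining time, $x$ the position and $r$ the revenue. By \citet{SST10}, $-E_A$ is the value function for the utility $-e^{-Ar}$. The value function $V$ of \citet{L16} lies between $V_2=-E_{A_2}$ and $V_1=1/A_1-E_{A_1}$. These facts motivate the growth class below and play no part in the proofs.

\section{Auxiliary HJB equation and comparison result}

For $\varphi\in\C^{1,1,2}(Q)$ and $\xi\in\R^d$, let
\[
\cL^\xi\varphi:=\varphi_t-a(x)\varphi_{rr}-b\cdot x\,\varphi_r+\xi\cdot\nabla_x\varphi+f(-\xi)\varphi_r,
\qquad \cH\varphi:=\sup_{\xi\in\R^d}\cL^\xi\varphi.
\]
The equation to be approximated, (3.11) in \citet{L16}, is
\begin{equation}\label{hab}
F[w]:=e^{-(w+\tilde u)}\,\cH e^{w+\tilde u}=0\quad\text{in }Q.
\end{equation}
Since $f$ is superlinear, the Hamiltonian $\sup_\xi(\xi\cdot p+f(-\xi)q)$ equals $+\infty$ for $q>0$. For $q<0$, the supremum is attained and is continuous in $(p,q)$. The usual definition by semicontinuous envelopes thus takes the following form, in which extrema are relative to $Q$.

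\begin{Def}\label{visc}
Let $w:Q\to\R$.
\begin{enumerate}
\item $w$ is a \emph{subsolution} of \eqref{hab} if it is upper semicontinuous and, for all $\varphi\in\C^{1,1,2}(Q)$, we have $F[\varphi]\le0$ at each local maximum of $w-\varphi$.
\item $w$ is a \emph{supersolution} if it is lower semicontinuous and, for all such $\varphi$, we have $F[\varphi]\ge0$ at each local minimum of $w-\varphi$ at which $(\varphi+\tilde u)_r<0$.
\item $w$ is a \emph{viscosity solution} if it is both.
\item $w$ is \emph{admissible} if
\begin{gather}
\lim_{t\downarrow0}w(t,y)=0\quad\text{locally uniformly in }y,\label{ic}\\
E_{A_1}-C\le e^{w+\tilde u}\le E_{A_2}+C\quad\text{on $Q$, for some }C\ge0.\label{gc}
\end{gather}
\end{enumerate}
\end{Def}

Condition \eqref{gc} follows from $B-V_1\le e^{w+\tilde u}\le B-V_2$, the growth condition under which comparison is asserted in \citet[Proposition 3.3]{L16}.

Sub- and supersolutions of $\cH Z=0$ are defined in the same way, with $\varphi_r<0$ in (2). A test function touching a positive function is locally of the form $e^{\varphi+\tilde u}$. Hence $w$ is a subsolution (supersolution) of \eqref{hab} exactly when $e^{w+\tilde u}$ is one of $\cH Z=0$.

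We first collect three elementary facts about $E_A$.

\begin{Lem}\label{barriers}
\leavevmode
\begin{enumerate}
\item[(i)] For $K$ large, $\Psi:=r+t\,b\cdot x+Kt$ satisfies $\cL^\xi\Psi\ge1$ for all $\xi$. For each $A>0$, there is $C_A$ with $\frac12E_A+\Psi\ge\frac12|y|-C_A$ on $Q$.
\item[(ii)] With $\eps:=A_1/(4A_2)$, we have
\[
E_{A_2}\big(t,\eps y_1+(1-\eps)y_2\big)\le\big(1+E_{A_1}(t,y_1)+E_{2A_2}(t,y_2)\big)^{3/4}.
\]
\item[(iii)] There are functions $E_A^\gamma\in\C^{1,1,2}(Q)$ and vector fields $\xi^\gamma(t,x)$, the latter independent of $A$, such that $\cL^{\xi^\gamma}E_A^\gamma=0$ and $\inf_\gamma E_A^\gamma=E_A$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) We have $\cL^\xi\Psi=K+t\,b\cdot\xi+f(-\xi)$, and $f$ is superlinear. With $s:=c_A-r$, estimate \eqref{clow} gives
\[
\tfrac12E_A+\Psi=\big(\tfrac12e^{As}-s\big)+\big(c_A+t\,b\cdot x+Kt\big)\ge|s|+\tfrac12|c_A|+|x|-C_A.
\]
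It remains to note that $|r|\le|s|+|c_A|$.

(ii) We have $a(\eps x_1+(1-\eps)x_2)\le2\eps^2a(x_1)+2(1-\eps)^2a(x_2)$ and $2\eps A_2\le A_1$. Taking convex combinations of paths therefore yields
\[
c_{A_2}\big(t,\eps x_1+(1-\eps)x_2\big)\le\eps\,c_{A_1}(t,x_1)+(1-\eps)\,c_{2A_2}(t,x_2).
\]
So the left-hand side in (ii) is at most $E_{A_1}(t,y_1)^{1/4}E_{2A_2}(t,y_2)^{(1-\eps)/2}$, and the two exponents sum to less than $3/4$.

(iii) For $\gamma\in\C^1([0,T];\R^d)$ with $\gamma(0)=0$, put $k:=(x-\gamma(t))/t$ and
\[
c_A^\gamma(t,x):=\int_0^tL_A\big(\gamma(s)+sk,\dot\gamma(s)+k\big)\,ds,\qquad\xi^\gamma:=\dot\gamma(t)+k.
\]
Then $c_A^\gamma$ is $\C^1$ and $c_A^\gamma\ge c_A$. Differentiating in $t$ with $k$ fixed gives $\partial_tc_A^\gamma+\xi^\gamma\cdot\nabla_xc_A^\gamma=L_A(x,\xi^\gamma)$. This says that $E_A^\gamma:=e^{A(c_A^\gamma-r)}$ solves $\cL^{\xi^\gamma}E_A^\gamma=0$.

Now let $X$ be a path of finite cost in the definition of $c_A(t,x)$. Extend $\dot X$ with period $t$, mollify it, and integrate from $0$. This gives smooth paths $\gamma$ with $\gamma(t)=x$ that converge to $X$ uniformly on $[0,t]$. By Jensen's inequality, $\int_0^tf(-\dot\gamma)\le\int_0^tf(-\dot X)$. Hence $\inf_\gamma c_A^\gamma(t,x)=c_A(t,x)$.
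\end{proof}

The next lemma is the local part of the argument. In it, $\Psi$ may be changed by an additive constant.

\begin{Lem}\label{nomax}
Let $U$ be a subsolution and $Z_1,Z_2$ supersolutions of $\cH Z=0$. Let $\kappa,\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=1$. Then the maximizers of
\begin{equation}\label{Phi}
\Phi(t,y_1,y_2):=U(t,\lambda_1y_1+\lambda_2y_2)-\sum_{i=1}^2\lambda_i(Z_i+\kappa\Psi)(t,y_i)
\end{equation}
over $]0,T]\times\R^{2d+2}$ cannot form a nonempty compact set.
\end{Lem}

We use the theorem on sums \citep[Theorem 3.2]{CIL92} in the following form. Let $u_0,u_1,u_2$ be upper semicontinuous on $Q$, let $\phi$ be $\C^2$, and suppose that $\sum_iu_i(P_i)-\phi(P_0,P_1,P_2)$ has a local maximum relative to $Q^3$. Then, at that point and for each $\rho>0$, there are symmetric matrices $M_i$ such that $(D_{P_i}\phi,M_i)$ lies in the closed superjet $\overline J{}^{2,+}_Qu_i(P_i)$ and $\operatorname{diag}(M_0,M_1,M_2)\le D^2\phi+\rho(D^2\phi)^2$.

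\begin{proof}[Proof of Lemma \ref{nomax}]
Suppose they do. Let $N$ be a compact neighborhood in $Q$ of all the points $(t,y_1)$, $(t,y_2)$ and $(t,\lambda_1y_1+\lambda_2y_2)$ arising from maximizers. Write $Y_i:=Z_i+\kappa\Psi$, $P_i=(t_i,x_i,r_i)$ and $e=(e_t,e_x,e_r):=P_0-\lambda_1P_1-\lambda_2P_2$. Maximize over $N^3$ the function
\[
U(P_0)-\lambda_1Y_1(P_1)-\lambda_2Y_2(P_2)-\phi_n,\qquad\phi_n:=\tfrac n2\big(|e|^2+(t_1-t_2)^2\big).
\]
The maximum is at least $\max\Phi$, so $\phi_n$ is bounded along the maximum points. Their cluster points thus satisfy $e=0$ and $t_1=t_2$. By upper semicontinuity, these cluster points correspond to maximizers of $\Phi$, and $\phi_n\to0$. In particular, for large $n$ we have a local maximum relative to $Q^3$.

Apply the theorem on sums with $\rho=1/n$. We obtain an element of the closed superjet of $U$ at $P_0$, and elements of the closed subjets of $Y_i$ at $P_i$. Their gradients have the form $(\tau_i,p,q)$, $i=0,1,2$, with
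\[
(p,q)=n(e_x,e_r),\qquad\tau_0=\lambda_1\tau_1+\lambda_2\tau_2.
\]
Their $rr$-entries $m_i$ satisfy
\[
m_0s_0^2-\lambda_1m_1s_1^2-\lambda_2m_2s_2^2\le3n(s_0-\lambda_1s_1-\lambda_2s_2)^2\quad\text{for all }s\in\R^3.
\]
Taking $s_i=(\sigma^\top x_i)_j$ and summing over $j$, we get
\begin{equation}\label{second}
m_0a(x_0)-\lambda_1m_1a(x_1)-\lambda_2m_2a(x_2)\le3n\,a(e_x).
\end{equation}

Put $\ell_i(\xi):=\tau_i-a(x_i)m_i-q\,b\cdot x_i+\xi\cdot p+f(-\xi)q$. As $U$ is a subsolution, $\ell_0(\xi)\le0$ for all $\xi$, which forces $q\le0$. The corresponding subjet of $Z_i=Y_i-\kappa\Psi$ has $r$-derivative $q-\kappa<0$, where the Hamiltonian is continuous and attained. Since $\cL^\xi\Psi\ge1$, there are $\xi_1,\xi_2$ with $\ell_i(\xi_i)\ge\kappa$. The convexity of $f$, the sign of $q$ and \eqref{second} now give
\[
\kappa\le\lambda_1\ell_1(\xi_1)+\lambda_2\ell_2(\xi_2)-\ell_0(\lambda_1\xi_1+\lambda_2\xi_2)\le3n\,a(e_x)+n\,e_r\,b\cdot e_x.
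\]
The right-hand side is $O(\phi_n)$ and tends to $0$, a contradiction.
\end{proof}

\begin{Prop}\label{comp}
Let $v$ be an admissible subsolution and $w$ an admissible supersolution of \eqref{hab}. Then $v\le w$ on $Q$.
\end{Prop}

\begin{proof}
Let $U:=e^{v+\tilde u}$ and $Z:=e^{w+\tilde u}$, and take a common constant $C$ in \eqref{gc}. For $\lambda\in[0,1[$, consider the assertion that, for all $t,y_1,y_2$,
\begin{equation}
U\big(t,\lambda y_1+(1-\lambda)y_2\big)\le\lambda Z(t,y_1)+(1-\lambda)\big(E_{A_2}(t,y_2)+C\big).\tag{$\mathrm C_\lambda$}
\end{equation}
Assertion $(\mathrm C_0)$ is part of \eqref{gc}. We show that $(\mathrm C_\mu)$ implies $(\mathrm C_{\mu+\eps(1-\mu)})$, with $\eps$ as in Lemma \ref{barriers}. Then $(\mathrm C_\lambda)$ holds for all $\lambda=1-(1-\eps)^n$. Taking $y_1=y_2$ and letting $n\to\infty$ gives $U\le Z$, as required.

So assume $(\mathrm C_\mu)$, and write
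\[
\lambda_1:=\mu+\eps(1-\mu),\quad\lambda_2:=1-\lambda_1,\quad R_1:=Z(t,y_1),\quad R_2:=E_{2A_2}(t,y_2).
\]
We have $\lambda_1y_1+\lambda_2y_2=\mu y_1+(1-\mu)(\eps y_1+(1-\eps)y_2)$. Hence $(\mathrm C_\mu)$, Lemma \ref{barriers}(ii) and $E_{A_1}\le Z+C$ yield
\begin{equation}\label{apriori}
U(t,\lambda_1y_1+\lambda_2y_2)\le\lambda_1R_1+C+(1+C+R_1+R_2)^{3/4}.
\end{equation}
The last term is sublinear in $R_1+R_2$, so an arbitrarily small multiple of $R_1+R_2$ will suffice as a penalty. By Lemma \ref{barriers}(i) and \eqref{gc}, we may add a constant to $\Psi$ so that
\begin{equation}\label{pen}
R_i+\Psi(t,y_i)\ge\tfrac12\big(R_i+|y_i|\big),\qquad i=1,2.
\end{equation}
For $\kappa>0$, define $\Phi$ by \eqref{Phi} with
\[
Z_1:=(1+\kappa)Z,\qquad Z_2:=E^\gamma_{A_2}+C+\kappa E^\gamma_{2A_2}.
\]
Both are supersolutions, the second because $\cL^{\xi^\gamma}Z_2=0$. Suppose that $(\mathrm C_{\lambda_1})$ fails at some point. By Lemma \ref{barriers}(iii), we can choose $\gamma$, and then $\kappa$, so that $M:=\sup\Phi>0$.

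From \eqref{apriori} and \eqref{pen} we obtain
\[
\Phi\le C+(1+C+R_1+R_2)^{3/4}-\frac\kappa2\sum_{i=1}^2\lambda_i\big(R_i+|y_i|\big).
\]
Thus $M<\infty$, and $y_1,y_2,R_1,R_2$ are bounded on $\{\Phi\ge0\}$. So is
\[
\Theta:=\lambda_1Z(t,y_1)+\lambda_2U(t,y_2)\le R_1+R_2^{1/2}+C.
\]
By \eqref{ic} and the convexity of $e^{\tilde u}$ in $y$, we have $U(t,\lambda_1y_1+\lambda_2y_2)\le(1+o(1))\Theta$ as $t\downarrow0$, uniformly on $\{\Phi\ge0\}$. Using \eqref{pen} and $U\le E_{A_2}+C$, we find on this set
\[
\Phi\le U(t,\lambda_1y_1+\lambda_2y_2)-\Theta\le o(1).
\]
Therefore $\{\Phi\ge M/2\}$ is bounded and stays away from $t=0$. Since $\Phi$ is upper semicontinuous, its maximizers form a nonempty compact set. This contradicts Lemma \ref{nomax}.
\end{proof}

\section{Numerical schemes and convergence results}

\subsection{The convergence theorem}

Let $\G_h:=\Delta t\cdot\{0,\dots,n_T\}\times\Delta x\cdot\Z^d\times\Delta r\cdot\Z$, where $n_T\Delta t=T$ and $h=\max(\Delta t,\Delta x,\Delta r)$. A \emph{scheme} is a system
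\begin{equation}\label{scheme}
S\big(h,P,w_h(P),[w_h]_P\big)=0\quad\text{for }P\in\G_h\cap Q,\qquad w_h(0,\cdot)=0.
\end{equation}
Here $[v]_P$ is the restriction of $v$ to a stencil, that is, a set of grid points containing $P$ whose diameter tends to $0$ with $h$, locally uniformly in $P\in Q$.

\begin{Def}\label{props}
The scheme is called
\begin{itemize}
\item \emph{$\delta$-monotone} if, for some $\delta>0$, we have $S(h,P,z,[w]_P)\le S(h,P,z,[v]_P)$ whenever the stencil lies in $Q$, $0\le w-v\le\delta$ on the stencil, and $|z|<1+\max|[w]_P|$;
\item \emph{consistent} if, for all $\varphi\in\C^{1,1,2}(Q)$, $h_n\to0$, $m_n\to0$ and $P_n\in\G_{h_n}$ with $P_n\to P\in Q$,
\[
\liminf_{n\to\infty}S\big(h_n,P_n,\varphi(P_n)+m_n,[\varphi+m_n]_{P_n}\big)\ge F[\varphi](P),
\]
and the sequence converges to $F[\varphi](P)$ when $(\varphi+\tilde u)_r(P)<0$;
\item \emph{locally stable} if, for small $h$, \eqref{scheme} has solutions $w_h$ that are bounded on each compact subset of $Q$, uniformly in $h$.
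\end{itemize}
\end{Def}

\begin{rem}\label{literal}
These are the notions of \citet[Definition 4.2]{L16}, read with the conventions of \citet{BS91}. They are imposed for $t\in\;]0,T]$, where the equation is defined and convergence is claimed. Consistency waives convergence to $F[\varphi]$ only where the spatial gradient of $\varphi+\tilde u$ vanishes, which is where the Hamiltonian is discontinuous.

The printed definition omits the shift $m_n$ from the central value. It also requires monotonicity for every $h$ as soon as $w\ge v$ on some neighborhood of $P$, however small. No scheme has both properties in this literal form. Indeed, let $P=(t_0,y_0)$ with $0<t_0<T$, and let $\varphi=\eta(t-t_0)$ with $\eta>0$ small. For small $m>0$ we have $\varphi+m\ge0$ near $P$, so $S(h,P,0,[\varphi+m]_P)\le S(h,P,0,[0]_P)$. In the limit, $F[0](P)+\eta\le F[0](P)<\infty$, which is absurd. \hfill$\diamondsuit$
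\end{rem}

For a locally stable scheme, the half-relaxed limits
\[
w^*(P):=\limsup_{h\to0,\ \G_h\ni P'\to P}w_h(P'),\qquad w_*(P):=\liminf_{h\to0,\ \G_h\ni P'\to P}w_h(P')
\]
are finite on $Q$. They are upper and lower semicontinuous, respectively.

\begin{Theo}\label{main}
Let $S$ be $\delta$-monotone, consistent and locally stable. If $w^*$ and $w_*$ are admissible, then \eqref{hab} has exactly one admissible continuous viscosity solution, and $w_h$ converges to it locally uniformly on $]0,T]\times\R^d\times\R$. Conversely, such convergence implies that $w^*$ and $w_*$ are admissible.
\end{Theo}

\begin{proof}
We first show that $w^*$ is a subsolution. Let $w^*-\varphi$ have a local maximum at $P$. After adding a constant and $|\cdot-P|^4$ to $\varphi$, we may assume that the maximum is $0$ and is strict on a compact neighborhood $N$ of $P$ in $Q$. Choose $h_n\to0$ along which the upper limit defining $w^*(P)$ is achieved. Let $m_n$ be the maximum of $w_{h_n}-\varphi$ on the finite set $N\cap\G_{h_n}$, attained at $P_n$. Then $\liminf m_n\ge0$. Along any subsequence with $P_n\to P'$, we have $\limsup m_n\le(w^*-\varphi)(P')$. Hence $P_n\to P$ and $m_n\to0$.

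For large $n$, the stencil of $P_n$ lies in $N$. On it we have $w_{h_n}\le\varphi+m_n$, and both sides take the same value $z_n$ at $P_n$. Divide the segment between these two functions into finitely many steps of size at most $\delta$. Every intermediate function equals $z_n$ at $P_n$, so $\delta$-monotonicity applies to each step and gives
\[
S\big(h_n,P_n,z_n,[\varphi+m_n]_{P_n}\big)\le S\big(h_n,P_n,z_n,[w_{h_n}]_{P_n}\big)=0.
\]
By consistency, $F[\varphi](P)\le0$. The same argument at local minima with $(\varphi+\tilde u)_r<0$ shows that $w_*$ is a supersolution.

Proposition \ref{comp} now gives $w^*\le w_*$. So $w:=w^*=w_*$ is an admissible continuous viscosity solution, and by the same proposition it is the only one. The equality $w^*=w_*$ means that $w_{h_n}(P_n)\to w(P)$ whenever $h_n\to0$ and $P_n\to P\in Q$. By compactness, this is locally uniform convergence. For the converse, observe that both half-relaxed limits then equal the admissible limit.
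\end{proof}

\begin{rem}
Under the assumptions of \citet{L16}, the function $\log(B-V)-\tilde u$ is an admissible viscosity solution, according to \citet[(2.5) and Theorem 2.14]{L15} and \citet[Propositions 3.2 and 3.4]{L16}. Granting these results, which were not used above, it is the limit in Theorem \ref{main}, and the theorem covers every $\delta$-monotone, consistent and locally stable scheme that converges to it.

Condition \eqref{ic} holds for $w^*$ and $w_*$ if, for instance, $|w_h(t,y)|\le C_Rt$ for $|y|\le R$, with $C_R$ independent of $h$. We do not decide whether the hypothesis \eqref{gc} can be weakened, and we do not verify our hypotheses for the particular schemes of \citet{L16}. \hfill$\diamondsuit$
\end{rem}

\subsection{Construction of a non-converging explicit scheme}

We finally show that \eqref{ic} cannot be dropped from Theorem \ref{main}. Take $d=1$, $b=0$, $\Sigma=2$, $f(\xi)=\xi^2$, $u(r)=1-e^{-r}$, $B=1$, $A_1=1/2$ and $A_2=2$. These data belong to the model of \citet{L16}.

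\begin{Prop}\label{counter}
For these data, there is an explicit scheme that is $\delta$-monotone for every $\delta$, consistent and locally stable, and whose half-relaxed limits satisfy \eqref{gc} and $w^*=w_*+\log2$ on $Q$.
\end{Prop}

\begin{proof}
Here $\tilde u=x^2/t-r$. The function $w:=x^2(\coth t-1/t)$ satisfies $0\le w\le x^2$, $(w+\tilde u)_r=-1$ and
\[
F[w]=-\frac{x^2}{\sinh^2t}-x^2+x^2\coth^2t=0.
\]
Let $\Delta x=\Delta r=h\le1$ and $\Delta t\le h^3/8$. Given a grid function $v$ and $P=(t,x,r)$, set $W:=v(t-\Delta t,\cdot)+\tilde u(t,\cdot)$ and
\[
D_x^\pm:=W(x\pm h,r)-W(x,r),\qquad D_r^\pm:=W(x,r\pm h)-W(x,r).
\]
With $\xi^\pm:=\max(\pm\xi,0)$, define the upwind operator
\begin{align*}
S^0(h,P,z,[v]_P):={}&\frac{z-v(t-\Delta t,x,r)}{\Delta t}+\tilde u_t(P)
-\frac{x^2\wedge h^{-1}}{h^2}\Big(e^{D_r^+\wedge1}+e^{D_r^-\wedge1}-2\Big)\\
&+\frac1h\max_{|\xi|\le1/h}\big(-\xi^+D_x^--\xi^-D_x^+-\xi^2D_r^-\big).
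\end{align*}
It is nonincreasing in the values of $v$ at the four spatial neighbors of $(t-\Delta t,x,r)$. Raising $v(t-\Delta t,x,r)$ by $s>0$ lowers the first term by at least $8s/h^3$ and raises the others by at most $(2e+2)s/h^3$ in total. So $S^0$ is monotone.

For consistency, take $v=\varphi+m$ and $z=v(P)$, and write $\psi:=\varphi+\tilde u$. By Taylor's formula, the first line tends to $\psi_t-x^2(\psi_{rr}+\psi_r^2)$. For bounded $\xi$, the expression being maximized, divided by $h$, tends uniformly to $\xi\psi_x+\xi^2\psi_r$. This gives the inequality for the lower limit. Where $\psi_r<0$, the maximizers stay bounded, which gives convergence.

Let $\kappa_h:=\log2$ if $\lfloor1/h\rfloor$ is odd and $\kappa_h:=0$ otherwise. Put $w_h:=w+\kappa_h$ for $t>0$ and $w_h:=0$ for $t=0$, and define
\[
S(h,P,z,[v]_P):=S^0(h,P,z,[v]_P)-S^0\big(h,P,w_h(P),[w_h]_P\big).
\]
The subtracted term depends only on $h$ and $P$, so $S$ is explicit and monotone. For $t>\Delta t$, the constant $\kappa_h$ cancels from this term, which therefore tends to $F[w]=0$ locally uniformly on $Q$. Thus $S$ is consistent. Its unique solution is $w_h$, which is bounded on bounded sets uniformly in $h$. We have $w_*=w$ and $w^*=w+\log2$.

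Finally, $c_1(t,x)=x^2\coth t$, with minimizer $X_s=x\sinh s/\sinh t$. Hence $e^{w_*+\tilde u}=E_1$ and $e^{w^*+\tilde u}=2E_1$. Since $E_{1/2}\le E_1^{1/2}\le E_1+1$ and $2E_1\le E_1^2+1\le E_2+1$, both limits satisfy \eqref{gc} with $C=1$.
\end{proof}

\end{document}
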